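\documentclass[a4paper,12pt]{article}
\usepackage[top=2cm, bottom=2cm, left=2cm, right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exmpl}{Example}[section]
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\G}{\mathcal G}
\newcommand{\pa}{\partial}

\begin{document}

\title{The nonlinear Morgan problem at an equilibrium is undecidable for three inputs and two outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decoupling of nonsquare polynomial systems by static state feedback is studied. It is proved that no algorithm decides whether such a feedback exists near a given equilibrium. This holds for a one-parameter family of quadratic systems of fixed order, with three inputs, two outputs and a controllable, decouplable linearisation. Each member is either decoupled and stabilised globally by a polynomial feedback, or decoupled by no $C^\infty$ feedback near the origin. In contrast, for every polynomial system with rational coefficients a finite search determines local solvability outside a computable hypersurface. When the numbers of states, inputs and outputs are unrestricted, deciding solvability on some open set is EXPSPACE-hard.
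\end{abstract}

\section{Introduction}

Morgan's problem asks for a static state feedback under which each output of a system is controlled by one new input and by no other. For square linear systems a rank test settles the question \cite{FW}. With more inputs than outputs, the feedback may give up some inputs and use the dynamics behind them to delay others. Such feedback is called singular, or nonregular. The linear case with two outputs was solved in \cite{DLM}, and general solvability conditions were given by Ku\v cera \cite{Kucera}. Vafiadis \cite{Vaf} regards a singular feedback as a set of rows appended to the input--state pencil, one for each surplus input. Once the closed loop controllability indices and subspaces are chosen, these rows satisfy linear algebraic equations. This leads him to a finite search for a decouplable square system.

For nonlinear systems, decoupling by regular static feedback is well understood \cite{Isidori}, \cite{NS}, and right invertible systems can be decoupled at generic points by dynamic feedback \cite{DM}. Much less is known about singular static feedback. Glumineau and Moog \cite{GM} proposed a constructive solution for one surplus input. The note \cite{Notes} reports that this solution is incorrect and proposes a modification. We know of no general solution, and of no earlier proof that an algorithmic one is impossible.

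The present paper examines the appended row when the system is nonlinear. We show that a single such row can be made to obey an arbitrarily prescribed algebraic differential equation with integer coefficients. We then construct one scalar equation whose smooth solvability near the origin encodes Hilbert's tenth problem. The outcome, Theorem \ref{main}, is that Morgan's problem at an equilibrium is undecidable for quadratic systems with three inputs and two outputs. This is the smallest nonsquare size at which outputs can interact. The systems used have a linear input--output map and a controllable linearisation, and one additional integrator decouples them. The conclusion is the same for smooth, analytic and polynomial feedback, local or global, with or without stability. A finite search does survive if the operating point is not prescribed, but we prove that it cannot be efficient in general.

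Several ingredients come from earlier work. Denef and Lipshitz \cite{DL84}, \cite{DL89} proved undecidability results for systems of differential equations. From them we take the use of a divergent series that terminates for integer values of a parameter, and equation (\ref{DLeq}). One surplus input provides only one unknown function, so results on systems do not apply directly. Our passage to a scalar equation uses a dimension count of the kind familiar from generic observability \cite{Aeyels}. The search at generic points is an application of Thomas decomposition, which was used for other control problems in \cite{LR}. Undecidability of a different property of polynomial equilibria, Lyapunov stability, was recently obtained in \cite{Korda}; it is not used here.

Section \ref{sec2} states the problem and collects the facts needed about square systems. In Section \ref{sec3} a differential equation is converted into a decoupling problem. The equation that encodes a Diophantine set is built in Section \ref{sec4}, and the two constructions are combined in Section \ref{sec5}. Section \ref{sec6} deals with generic points.

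\section{Problem statement and background results}
\label{sec2}

Consider the system
\begin{equation}
\label{sys}
\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad x\in\R^n,\ u\in\R^\ell,\ y\in\R^m,\ m\le\ell,
\end{equation}
where $f,g,h$ are polynomial with rational coefficients. Throughout, smooth means $C^\infty$ and $\N=\{0,1,2,\dots\}$. Let
\[
u=\alpha(x)+\beta(x)v,\qquad v\in\R^m,
\]
be a smooth feedback on an open set $U$, and put $F=f+g\alpha$, $G=g\beta$. We say that the feedback {\it decouples} (\ref{sys}) on $U$ if there are integers $r_i\ge1$ such that
\begin{equation}
\label{reldeg}
L_GL_F^jh_i=0\ \mbox{ on }U,\qquad 0\le j<r_i-1,\quad i=1,\dots,m,
\end{equation}
and the decoupling matrix $\Delta$, with rows $L_GL_F^{r_i-1}h_i$, is nonsingular on $U$. Morgan's problem is {\it solvable at} a point if some smooth feedback decouples the system on a neighbourhood of that point. We use three facts, of which the first two are in \cite[Chapter 5]{Isidori}.

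\begin{itemize}
\item[(F1)] The above conditions and the integers $r_i$ are preserved by a further regular feedback. A suitable regular feedback gives $y_i^{(r_i)}=v_i$ for all $i$.
\item[(F2)] The functions $L_F^jh_i$, $0\le j<r_i$, have independent differentials. Hence $\sum r_i\le n$.
\item[(F3)] If the first $k$ derivatives of $\sum_{i\in I}y_i$ do not involve $u$, then $r_i>k$ for all $i\in I$.
\end{itemize}

To see (F3), suppose that $r=\min_{i\in I}r_i\le k$. Then the rows of $\Delta$ with $i\in I$ and $r_i=r$ sum to zero, which is impossible.

If $\ell=m$, then $\beta$ must be invertible. By (F1) and (F2), solvability at the origin is then decided by computing finitely many Lie derivatives of the open loop system.

Let
\[
\mathcal D=\Z[c,\eta_0,\eta_1,\dots,X_0,X_1,\dots]
\]
be the differential ring with $c'=0$, $\eta_j'=\eta_{j+1}$ and $X_j'=X_{j+1}$. The {\it order} of $Q\in\mathcal D$ is the largest $j$ for which $\eta_j$ or $X_j$ occurs in $Q$. Put $D=\sum_j\eta_{j+1}\pa/\pa\eta_j$. For a fixed value of $c$ and a smooth real function $\Phi(\eta_0,\eta_1)$, let $Q[\Phi]$ be the result of substituting $X_j=D^j\Phi$ in $Q$. We call $\Phi$ a {\it solution of $Q$ near the origin} if $Q[\Phi]$ vanishes identically for small $\eta_0,\eta_1,\dots$.

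Two classical theorems will be needed. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, every recursively enumerable set $E\subseteq\N$ has the form
\begin{equation}
\label{dprm}
E=\{c\in\N:\ P(c,a)=0\mbox{ for some }a\in\N^q\}
\end{equation}
for an integer polynomial $P$. By the Ritt--Raudenbush theorem \cite{Kap}, every radical differential ideal of $\mathcal D\otimes\Q$ is the smallest radical differential ideal containing some finite set.

\section{Singular state feedback and differential equations}
\label{sec3}

In this section a system with three inputs and two outputs is associated with an arbitrary $Q\in\mathcal D$. The first step is to realise $Q$ as the leading Markov parameter of a linear system with variable coefficients.

We work with formal operators $\sum_{j\le j_0}a_j\pa^j$, where $a_j\in\mathcal D$ and $\pa a=a\pa+a'$. Let $M$ be a square matrix over $\mathcal D$, $b$ a constant column and $w$ a constant row. Define
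\begin{equation}
\label{bj}
b_0=b,\qquad b_{j+1}=Mb_j-b_j'.
\end{equation}
Then $(\pa-M)\sum_jb_j\pa^{-j-1}=b$, and therefore
\begin{equation}
\label{neumann}
w(\pa-M)^{-1}b=\sum_{j\ge0}w\pa^{-1}(M\pa^{-1})^jb=\sum_{j\ge0}wb_j\,\pa^{-j-1}.
\end{equation}
Let $S$ denote the lower shift matrix, $Se_i=e_{i+1}$.

\begin{lem}
\label{real}
For every $Q\in\mathcal D$ there are an integer $p\ge1$, not less than the order of $Q$, integer vectors $b,w$, and integer matrices $N_0,\dots,N_3$ vanishing on and above the first subdiagonal, such that for
\begin{equation}
\label{M}
M=-I+(1+\eta_3)S+N_0+cN_1+\eta_0N_2+X_0N_3
\end{equation}
we have $wb_j=0$ for $j<p$ and $wb_p=Q$.
\end{lem}

\begin{proof}
Consider the operators $W=w(\pa-N)^{-1}b$, where $N=N_0+cN_1+\eta_0N_2+X_0N_3$ is strictly lower triangular and $b,w,N_i$ are integer. Parallel and series connections show that this class is closed under sums, differences and products. It contains $\pa^{-1}$, and $\pa^{-1}a\pa^{-1}$ for $a=c,\eta_0,X_0$.

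Call $Q$ realisable if some such $W$ equals $Q\pa^{-p-1}$ plus terms of lower order. Multiplication by $\pa^{-1}$ raises $p$ by one. Hence the realisable elements form a ring containing $1,c,\eta_0,X_0$. This ring is closed under differentiation, because
\[
W\pa^{-1}-\pa^{-1}W=\pa^{-1}(\pa W-W\pa)\pa^{-1}=Q'\pa^{-p-3}+\cdots .
\]
So every $Q$ is realisable, with $p$ as large as we please.

Now insert $p$ new coordinates between every two consecutive ones, filling $N,b,w$ with zeros, and add $(1+\eta_3)S$ to $N$. A path between two original coordinates that uses an entry of $S$ uses at least $p+1$ of them. By the first series in (\ref{neumann}), $W$ changes only by terms of order at most $-p-2$. Finally, adding $-I$ substitutes $\pa+1$ for $\pa$. This is an automorphism of the operator ring which preserves leading terms. The second series in (\ref{neumann}) gives the claim.
\end{proof}

Fix $c\in\N$, put $d=p+4$, and consider the system
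\begin{equation}
\label{plant}
\begin{array}{l}
\dot z=u_1,\\[3pt]
\dot\eta_i=\eta_{i+1}\ \ (0\le i<d),\qquad \dot\eta_d=u_2,\\[3pt]
\dot\theta_0=\theta_1+w\zeta,\qquad \dot\theta_i=\theta_{i+1}\ \ (1\le i<d-1),\qquad \dot\theta_{d-1}=u_3,\\[3pt]
\dot\zeta=M\zeta+b\,\eta_d^2+e_1(\eta_0+\eta_3^2),\quad\mbox{with }X_0=\theta_0-u_1\mbox{ in (\ref{M})},\\[3pt]
y_1=z,\qquad y_2=z+\eta_0 .
\end{array}
\end{equation}
Its right hand side has degree two in $(x,u)$ and is affine in $u$. The outputs force a decoupling feedback to replace $u_1$ by a function of the state with relative degree at least $d$. The $\theta$ chain has exactly the required length. However, $u_2$ reaches this chain through $\zeta$ one step too early, unless the Markov parameter $Q$ vanishes.

\begin{thm}
\label{equiv}
\begin{itemize}
\item[(i)] If $Q$ has a smooth solution $\Phi$ near the origin, then Morgan's problem for (\ref{plant}) is solvable at the origin. If $\Phi\in\Q[\eta_0,\eta_1]$ and $\Phi(0)=0$, then a polynomial feedback with rational coefficients gives
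\begin{equation}
\label{closed}
(d/dt+1)^{d+1}y_i=v_i,\qquad i=1,2,
\end{equation}
on the whole state space, and the origin is globally asymptotically stable for $v=0$.
\item[(ii)] Suppose that a feedback is smooth on a neighbourhood $U$ of the origin and decouples (\ref{plant}) near each point of a dense subset of $U$. Then $Q$ has a smooth solution near the origin.
\end{itemize}
\end{thm}

\begin{proof}
(i) Set $u_1=\theta_0-\Phi(\eta_0,\eta_1)$. Then $X_0=\Phi$, so $M$ depends only on $\eta_0,\eta_1,\eta_3$, and $wb_j=0$ for $j\le p$. Define $w_0=w$ and $w_{j+1}=Dw_j+w_jM$. The identity $w_{i+1}b_j=D(w_ib_j)+w_ib_{j+1}$ gives $w_jb=0$ for $j\le p$. By induction,
\[
(w\zeta)^{(j)}=w_j\zeta+R_j,\qquad 0\le j\le p+1,
\]
where $w_j$ and $R_j$ depend only on $\eta_0,\dots,\eta_{j+2}$. Since $p+3=d-1$, the derivatives of $w\zeta$ up to order $p+2=d-2$ are functions of the states $\eta,\zeta$. Hence
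\begin{equation}
\label{coord}
\dot y_1=\theta_0-\Phi,\qquad y_1^{(j+1)}=\theta_j+(w\zeta)^{(j-1)}-D^j\Phi\quad(1\le j\le d-1)
\end{equation}
are functions of the state, and
\[
y_1^{(d+1)}=u_3+A(\eta,\zeta)+B(\eta,\zeta)u_2,\qquad y_2^{(d+1)}=y_1^{(d+1)}+u_2
\]
for certain functions $A,B$. The decoupling matrix with respect to $(u_2,u_3)$ has determinant $-1$, which proves the first claim.

If $\Phi$ is a rational polynomial, solving (\ref{closed}) for $u_2,u_3$ gives a rational polynomial feedback. If also $\Phi(0)=0$, then by (\ref{coord}) the functions $y_i^{(j)}$, $0\le j\le d$, and $\zeta$ are global coordinates vanishing at the origin. For $v=0$ the former obey a stable linear system. In the equation for $\zeta$, the matrix $M+I$ is strictly lower triangular and bounded along each trajectory, and the forcing term tends to zero. So the components of $\zeta$ tend to zero one after the other. The closed loop linearisation has all its eigenvalues at $-1$, so the origin is also stable.

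(ii) We may assume that $U$ is a box, and that $Q$ is not the zero polynomial for the given $c$. Let $\alpha_1$ be the first component of $\alpha$ and put $\varphi=\theta_0-\alpha_1$. Let $V\subseteq U$ be any open box on which the feedback decouples. We prove that, on $V$, the function $\varphi$ depends only on $\eta_0,\eta_1$ and satisfies $Q[\varphi]=0$. Both statements then extend to $U$ by density and continuity.

{\it Step 1: the square system.} Since $y_2-y_1=\eta_0$, fact (F3), applied to $-y_1$ and $y_2$, gives $r_1,r_2\ge d+1$. Thus the first row of $\beta$ is zero, and the other two rows form an invertible matrix. By (F1) we may take $u_2,u_3$ as the new inputs. The input vector fields are then $\pa_{\eta_d}$ and $\pa_{\theta_{d-1}}$, and $F$ is the right hand side of (\ref{plant}) for $u=(\alpha_1,0,0)$. Put $z_j=L_F^jz$, so that $z_1=\alpha_1$.

For $1\le k\le d-1$, let $\G_k$ be the set of smooth vector fields on $V$ that annihilate $z_1,\dots,z_{d-k}$. Each $\G_k$ is closed under Lie brackets and under linear combinations with smooth coefficients. Moreover,
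\[
\pa_{\eta_d},\,\pa_{\theta_{d-1}}\in\G_1,\qquad \G_k\subseteq\G_{k+1},\qquad [\G_k,F]\subseteq\G_{k+1}\quad(k\le d-2).
\]
All these fields annihilate $\alpha_1$. Hence $\alpha_1$ behaves as a constant when the components of $F$ are differentiated along them.

{\it Step 2: the arguments of $\alpha_1$.} From $[\pa_{\theta_i},F]=\pa_{\theta_{i-1}}$ we obtain $\pa_{\theta_i}\in\G_{d-i}$ for $1\le i\le d-1$. Next,
\[
[\pa_{\eta_d},F]=\pa_{\eta_{d-1}}+2\eta_d\,b\cdot\pa_\zeta\in\G_2 .
\]
A bracket with $\pa_{\eta_d}$ gives $b\cdot\pa_\zeta\in\G_2$, and hence $\pa_{\eta_{d-1}}\in\G_2$. Further brackets with $F$ give $\pa_{\eta_i}\in\G_{d+1-i}$ for $3\le i\le d$, and then
\[
K=[\pa_{\eta_3},F]=\pa_{\eta_2}+(S\zeta+2\eta_3e_1)\cdot\pa_\zeta\in\G_{d-1}.
\]
Now $[\pa_{\eta_3},K]=2\pa_{\zeta_1}$ and $[\pa_{\zeta_i},K]=\pa_{\zeta_{i+1}}$. So $\G_{d-1}$ contains every $\pa_{\zeta_i}$, and also $\pa_{\eta_2}$. Consequently $\alpha_1=\alpha_1(z,\theta_0,\eta_0,\eta_1)$ on $V$.

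{\it Step 3: $\pa\alpha_1/\pa\theta_0$ has no zero in $V$.} For $1\le j\le d-1$ the field $\pa_{\theta_j}$ annihilates $z_j$, so $\pa_{\theta_j}z_{j+1}=[\pa_{\theta_j},F]z_j=\pa_{\theta_{j-1}}z_j$. Therefore
\[
\pa_{\theta_{d-1}}L_F^dy_1=\pa_{\theta_{d-1}}L_F^dy_2=\pa\alpha_1/\pa\theta_0 .
\]
If this function vanished identically, $(z,\eta)$ would be a subsystem unaffected by $u_3$, and $\Delta$ would have a zero column. Hence $r_1=r_2=d+1$. Both entries of the $u_3$ column of $\Delta$ then equal $\pa\alpha_1/\pa\theta_0$, which proves the claim.

{\it Step 4: the equation.} In the vectors (\ref{bj}) substitute $X_j=L_F^j\varphi$, and let $B_j=b_j\cdot\pa_\zeta$. Since $\alpha_1$ does not depend on $\zeta$,
\[
[B_j,F]=B_{j+1}+(wb_j)\,\pa_{\theta_0}.
\]
Starting from $B_0\in\G_2$, Lemma \ref{real} gives $B_p\in\G_{p+2}$, and then $B_{p+1}+Q\,\pa_{\theta_0}\in\G_{p+3}=\G_{d-1}$. Applying the last field to $\alpha_1$ and using Step 3, we get
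\begin{equation}
\label{Qzero}
Q(c,\eta_0,\dots,\eta_p,\varphi,L_F\varphi,\dots,L_F^p\varphi)=0\quad\mbox{on }V.
\end{equation}

{\it Step 5: the arguments of $\varphi$.} By Steps 2 and 3, locally $\varphi=\Phi(z_0,z_1,\eta_0,\eta_1)$. By (F2), the functions $z_j,\eta_j$, $0\le j\le d$, are part of a coordinate system. In these coordinates $L_F^j\varphi$, for $j\le p$, depends only on the $z_i,\eta_i$ with $i\le j+1$. Its derivative with respect to $z_{j+1}$ is $\pa\Phi/\pa z_1$. If this were nonzero at some point, then
\[
x\mapsto(\eta_0,\dots,\eta_p,\varphi,\dots,L_F^p\varphi)
\]
would be a submersion there. By (\ref{Qzero}), the nonzero polynomial $Q$ would vanish on an open set. So $\pa\Phi/\pa z_1=0$. The same argument with $z_0,\dots,z_p$ gives $\pa\Phi/\pa z_0=0$. Thus $\varphi$ depends only on $\eta_0,\eta_1$, and (\ref{Qzero}) reads $Q[\varphi]=0$.
\end{proof}

\begin{exmpl}
For $Q=X_0-\eta_0$ we may take $p=1$, $b=e_1$ and $w=e_3^T$. System (\ref{plant}) has $d=5$ and order 15, with $\dot\theta_0=\theta_1+\zeta_3$ and
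\[
\begin{array}{l}
\dot\zeta_1=-\zeta_1+\eta_5^2+\eta_0+\eta_3^2,\qquad \dot\zeta_2=-\zeta_2+(1+\eta_3)\zeta_1,\\[3pt]
\dot\zeta_3=-\zeta_3+(1+\eta_3)\zeta_2+(\theta_0-u_1-\eta_0)\zeta_1 .
\end{array}
\]
The linearisation can be decoupled with $u_1=\theta_0$. By the proof above, every decoupling feedback of the system itself has $u_1=\theta_0-\eta_0$. This is the choice that removes the short path from $\zeta_1$ to $\zeta_3$.
\end{exmpl}

\section{The differential equation of a Diophantine set}
\label{sec4}

Fix $E$ and $P$ as in (\ref{dprm}). We construct $Q\in\mathcal D$ which has a solution near the origin exactly when $c\in E$. Integers are detected as follows.

\begin{lem}
\label{euler}
Let $a\in\C$. If the system
\begin{equation}
\label{eul}
s^2\frac{d\psi}{ds}=(as-1)\psi+1,\qquad s\frac{d\chi}{ds}=\psi-1
\end{equation}
has a single valued holomorphic solution on $\C\setminus\{0\}$, then $a\in\N$. If $a\in\N$, it has a solution in $\Q[s]$.
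\end{lem}

\begin{proof}
Let $\psi=\sum_{j\in\Z}\psi_js^j$ be the Laurent expansion. The second equation gives $\psi_0=1$. The first gives $\psi_j=(a-j+1)\psi_{j-1}$ for $j\ge1$. Unless $a\in\N$, the series diverges for every $s\neq0$. For $a\in\N$, take $\psi=\sum_{j=0}^a\frac{a!}{(a-j)!}s^j$ and $\chi=\sum_{j=1}^a\psi_js^j/j$.
\end{proof}

Put $s=\eta_0-\mathrm i\eta_1$, so that $\dot s=\eta_1-\mathrm i\eta_2$. Take one copy of (\ref{eul}) for each of $a_1,\dots,a_q$, and write the copies along a curve $\eta_0(t)$ in the homogeneous form
\begin{equation}
\label{copies}
\dot\psi^j=\frac{\dot s}{s^2}\big((a_js-1)\psi^j+\kappa_0\big),\qquad
\dot\chi^j=\frac{\dot s}{s}(\psi^j-\kappa_0),\qquad
\dot\kappa_0=\dots=\dot\kappa_q=0 .
\end{equation}
The constants $\kappa_1,\dots,\kappa_q$ will serve to keep $a$ bounded. Separate $\psi^j,\chi^j$ into real and imaginary parts, treating $a$ and $\kappa$ as real. The result is a linear system
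\begin{equation}
\label{lin}
\dot Y=\Gamma Y
\end{equation}
of order $\mu=5q+1$. The entries of $\Gamma$ lie in $\Q[\eta_0,\eta_1,\eta_2,a,1/\sigma]$, where $\sigma=(\eta_0^2+\eta_1^2)(\eta_1^2+\eta_2^2)$. We also allow complex $a$ and $Y$ in (\ref{lin}). Recombining the components in the same way then still gives a solution of (\ref{copies}).

For a row $\rho$ of polynomials in $\eta_0,\eta_1$, let $\rho_0=\rho$ and $\rho_{j+1}=D\rho_j+\rho_j\Gamma$. The $j$-th derivative of $\rho Y$ along (\ref{lin}) is $\rho_jY$. Put $k=q+\mu+1$, and let $\mathcal O$ be the observability matrix with rows $\rho_0,\dots,\rho_{k-1}$. It depends on $a$ and $\eta_0,\dots,\eta_k$. We need one output that observes (\ref{lin}) for all complex $a$ at once.

\begin{lem}
\label{obs}
There are a row $\rho$ over $\Q[\eta_0,\eta_1]$ with $\rho(0)=0$, and a multiple $\gamma\in\Q[\eta_0,\dots,\eta_k]$ of $\sigma$, such that:
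\begin{itemize}
\item[(i)] $\mathcal O$ has a left inverse $T$ over $\Q[\eta_0,\dots,\eta_k,a,1/\gamma]$;
\item[(ii)] there are real trigonometric polynomials $\eta_0(t)$ of degree at most $k$, with arbitrarily small coefficients, along which $\gamma$ never vanishes and $s(t)$ winds once around $0$ for $0\le t\le2\pi$.
\end{itemize}
\end{lem}

\begin{proof}
Let $H$ be the space of complex rows $\rho=(\eta_0^2+\eta_1^2)\tilde\rho$ with $\deg\tilde\rho<k$, and let $J=\{\sigma\ne0\}\subset\C^{k+1}$. Fix a point of $J$, a vector $a$ and a vector $Y\ne0$. Take a polynomial curve $\eta_0(t)$ with the given jet at $t=0$, and the solution $Y(t)$ of (\ref{lin}) starting at $Y$. Then $\mathcal OY$ lists the derivatives of $\rho Y(t)$ at $0$ of orders less than $k$. Since $\dot s(0)\neq0$, these derivatives can be prescribed arbitrarily for a polynomial in $s$ of degree less than $k$. Some component of $(\eta_0^2+\eta_1^2)Y$ is nonzero. Hence the linear map $\rho\mapsto\mathcal OY$ from $H$ to $\C^k$ is onto.

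It follows that the equation $\mathcal OY=0$ defines a subvariety of $J\times\C^q\times\mathbb P^{\mu-1}\times H$ of dimension
\[
(k+1)+q+(\mu-1)+\dim H-k=\dim H+k-1 .
\]
For $\rho$ outside a proper algebraic subset of $H$, its fibre over $\rho$ has dimension at most $k-1$. Choose such a $\rho$ with rational coefficients. The Zariski closure $Z\subset\C^{k+1}$ of the projection of the fibre is defined over $\Q$ and has codimension at least two. Let $\gamma=\sigma\sum_i\gamma_i^2$, where the $\gamma_i$ are rational generators of the ideal of $Z$.

At every complex point with $\gamma\ne0$, the matrix $\mathcal O$ has full column rank for every $a$. By the Nullstellensatz its maximal minors generate the unit ideal of the ring in (i). The corresponding combination of adjugate matrices is $T$.

The real zero set of $\gamma$ has codimension at least two in $\R^{k+1}$. For each $t$, taking the $k$-jet at $t$ maps the trigonometric polynomials of degree at most $k$ onto $\R^{k+1}$. So those whose jet meets this zero set at some time form a semialgebraic set of codimension at least one. For $\eta_0=r\cos t$ we have $s=re^{\mathrm it}$. Small perturbations of these curves, with $r>0$ small, give (ii).
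\end{proof}

We now eliminate $a$ and $Y$. Choose an integer $\nu$ greater than the total degree in $a$ of every entry of $T$. Define
\[
\begin{array}{c}
\mathcal R=\Q[c,\eta_0,\eta_1,\dots][1/\gamma],\qquad \mathcal B=\mathcal R[X_0,X_1,\dots],\\[5pt]
\mathcal C=\mathcal R[a,Y]\big/\big(P(c,a),\ \kappa_0-1,\ \kappa_1-a_1^\nu,\dots,\kappa_q-a_q^\nu\big).
\end{array}
\]
With $a'=0$ and $Y'=\Gamma Y$, the generators of the ideal have derivative zero, so $\mathcal C$ is a differential ring. The assignment $X_j\mapsto\rho_jY$ defines a differential homomorphism $\pi:\mathcal B\to\mathcal C$ over $\mathcal R$.

The ring $\mathcal C$ is {\it integral} over $\pi(\mathcal B)$. Indeed,
\begin{equation}
\label{decode}
Y=T\,[\pi X_0,\dots,\pi X_{k-1}]^T ,
\end{equation}
so $a_1,\dots,a_q$ generate $\mathcal C$ as an algebra over $\pi(\mathcal B)$. The row of (\ref{decode}) belonging to $\kappa_j$ expresses $a_j^\nu$ as a polynomial in $a$ of total degree less than $\nu$. By induction on the total degree, the monomials in $a$ with all exponents less than $\nu$ span $\mathcal C$ as a module. Integrality is what prevents elimination from introducing extra solutions as $a$ or $Y$ tends to infinity.

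Let $\mathcal I$ consist of the elements of $\mathcal D\otimes\Q$ whose image under $\pi$ is nilpotent. In characteristic zero the radical of a differential ideal is differential, so $\mathcal I$ is a radical differential ideal. By the Ritt--Raudenbush theorem it is the smallest one containing certain $Q_1,\dots,Q_e\in\mathcal D$. Put
\begin{equation}
\label{Qdef}
Q=Q_1^2+\dots+Q_e^2 .
\end{equation}

\begin{thm}
\label{scalar}
If $c\in E$, then $Q$ has a solution $\Phi\in\Q[\eta_0,\eta_1]$ with $\Phi(0)=0$. If $c\in\N\setminus E$, then $Q$ has no smooth solution near the origin.
\end{thm}

\begin{proof}
Let $P(c,a)=0$ with $a\in\N^q$. Lemma \ref{euler} gives a vector $Y$ over $\Q[\eta_0,\eta_1]$ with $DY=\Gamma Y$, $\kappa_0=1$ and $\kappa_j=a_j^\nu$. Put $\Phi=\rho Y$, so that $\Phi(0)=0$. Substitution of these $c,a,Y$ maps $\mathcal C$ into the integral domain $\Q[\eta_0,\eta_1,\dots][1/\gamma]$ and sends $\pi X_j$ to $D^j\Phi$. The nilpotent elements $\pi Q_i$ go to zero. Hence $Q[\Phi]=0$.

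Conversely, let $c\in\N$ and let $\Phi$ be a smooth solution near the origin. Choose a sufficiently small curve from Lemma \ref{obs}(ii) and put $\varphi(t)=\Phi(\eta_0(t),\dot\eta_0(t))$. This function is smooth and $2\pi$-periodic. Substitution of $c$, $\eta_0(t)$ and $\varphi(t)$ is a differential homomorphism $\mathcal B\to C^\infty(\R)$. By (\ref{Qdef}) it annihilates each $Q_i$. Its kernel is a radical differential ideal, so it contains $\mathcal I$. It therefore contains $\ker\pi$, since an element of $\ker\pi$ multiplied by a suitable power of $\gamma$ lies in $\mathcal I$.

Thus evaluation at any time $t_0$ is a homomorphism $\pi(\mathcal B)\to\C$. By integrality it extends to $\mathcal C$. This gives complex vectors $a,Y$, depending on $t_0$, with
\begin{equation}
\label{jets}
P(c,a)=0,\qquad\kappa_0=1,\qquad\varphi^{(j)}(t_0)=\rho_jY\quad\mbox{for all }j\ge0 .
\end{equation}
Each component of $a$ and $Y$ is a root of a fixed monic polynomial whose coefficients are continuous periodic functions of $t_0$. So $a$ and $Y$ are bounded independently of $t_0$.

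By (\ref{jets}), $\varphi$ has the same Taylor series at $t_0$ as $\rho Y(t)$, where $Y(t)$ solves (\ref{lin}) with these data. For bounded $a$, the matrices $\rho$ and $\Gamma$ along the curve are holomorphic and uniformly bounded in a strip about the real $t$ axis. Since (\ref{lin}) is linear, $\rho Y(t)$ is uniformly bounded on a disc of fixed radius about $t_0$. Cauchy's estimates give $|\varphi^{(j)}(t_0)|\le C^{j+1}j!$, with $C$ independent of $j$ and $t_0$. Hence $\varphi$ is real analytic.

Now use the data belonging to $t_0=0$. By analyticity $\varphi(t)=\rho Y(t)$ for all real $t$. Then $Y(t)=T[\varphi,\dots,\varphi^{(k-1)}]^T$ is $2\pi$-periodic. For each $j$, we thus have a solution of (\ref{eul}) with parameter $a_j$ which returns to its initial value after continuation along $s(t)$. This loop generates the fundamental group of $\C\setminus\{0\}$, so the solution is single valued. Lemma \ref{euler} gives $a\in\N^q$. Since $P(c,a)=0$, we conclude that $c\in E$.
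\end{proof}

\section{The undecidability of the problem}
\label{sec5}

The two constructions together give the main result.

\begin{thm}
\label{main}
Let $E\subseteq\N$ be recursively enumerable. There are an integer $n$ and systems $\Sigma_c$, $c\in\N$, of the form (\ref{sys}), with $n$ states, three inputs and two linear outputs, which have the following properties. The right hand side has degree two in $(x,u)$ and vanishes at $(0,0)$. Its coefficients are integers depending affinely on $c$. Moreover:
\begin{itemize}
\item[(a)] For every $c$, the linearisation of $\Sigma_c$ at the origin is controllable and decouplable by static feedback, and $\Sigma_c$ itself is decoupled by a linear dynamic feedback of order one.
\item[(b)] If $c\in E$, a polynomial static feedback with rational coefficients makes the input--output map diagonal, of the form (\ref{closed}), on all of $\R^n$, and makes the origin globally asymptotically stable.
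\item[(c)] If $c\notin E$, no smooth static feedback decouples $\Sigma_c$ on a neighbourhood of the origin. This remains true if the feedback, smooth on the neighbourhood, is only required to decouple near the points of a dense subset of it.
\end{itemize}
In particular, no algorithm decides whether Morgan's problem is solvable at the origin for quadratic systems with integer coefficients, three inputs and two outputs.
\end{thm}

\begin{proof}
Let $\Sigma_c$ be the system (\ref{plant}) built from (\ref{Qdef}). Parts (b) and (c) follow from Theorems \ref{equiv} and \ref{scalar}.

In the linearisation the last state equation becomes
\[
\dot\zeta=(-I+S+N_0+cN_1)\zeta+e_1\eta_0 .
\]
The pair $(S+N_0+cN_1,e_1)$ has a unit lower triangular controllability matrix. Subtracting $I$ and placing integrators in front of the input preserve controllability, so $(\eta,\zeta)$ is controllable from $u_2$. The chains $z$ and $\theta$ have their own inputs, so the whole linearisation is controllable. With $u_1=\theta_0$ it has $r_1=r_2=d+1$, and the input terms of $y_1^{(d+1)}$ and $y_2^{(d+1)}$ are $u_3$ and $u_2+u_3$. In $\Sigma_c$ itself, the compensator $\dot u_1=\theta_1$ gives $y_1^{(d+1)}=u_3$ and $y_2^{(d+1)}=u_2+u_3$. This proves (a).

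Finally, take $E$ not recursive. The family is specified by finitely many integers independent of $c$, so $\Sigma_c$ is computable from $c$. A solvability test would decide membership in $E$.
\end{proof}

\begin{rem}
Because of the gap between (b) and (c), the problem remains undecidable if the feedback must be analytic or polynomial, must preserve the equilibrium, must be global, or must stabilise. The difficulty does not come from unstable fixed poles: in (b), all poles of the closed loop linearisation, including the unobservable ones, lie at $-1$.
\end{rem}

\begin{rem}
The Ritt--Raudenbush theorem is applied once, to a ring in which $c$ is a variable. No effective version of it is needed. The proof does not, however, supply a numerical value of $n$.
\end{rem}

\section{Generic points}
\label{sec6}

Let $\Omega\subseteq\R^n$ be the open set of points at which Morgan's problem for (\ref{sys}) is solvable. Although membership of the origin is undecidable, $\Omega$ can be computed up to a hypersurface. For fixed $r=(r_1,\dots,r_m)$, equations (\ref{reldeg}) and $\Delta=I$ form a system $\mathcal S_r$ of algebraic partial differential equations for $\alpha,\beta$. By (F1) and (F2), a point lies in $\Omega$ exactly when some $\mathcal S_r$ with $\sum r_i\le n$ has a smooth solution near it.

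We use Thomas decomposition and Riquier's existence theorem, for an orderly Riquier ranking, in the following form \cite{BGLR}, \cite{Robertz}.

\begin{itemize}
\item[(T1)] From a finite system of algebraic partial differential equations over $\Q(x)$ one can compute finitely many {\it simple} systems of equations and inequations. In every differential field extension of $\Q(x)$, their solution sets partition that of the given system. In a simple system the equations have distinct leaders, their initials and separants do not vanish on the algebraic solutions, and all integrability conditions reduce to zero.
\item[(T2)] A real analytic system that is solved for its leaders and is passive has a real analytic local solution for any convergent real initial data, that is, values of the parametric derivatives, in the domain of its right hand sides.
\end{itemize}

The properties of a simple system are certified by finitely many polynomial identities over $\Q(x)$. They therefore persist at all $x$ outside the zero set of a computable nonzero polynomial $\delta(x)$, the product of the denominators involved. Prolong the simple system to the highest order occurring in it. Call $x^0\in\R^n$ {\it admissible} if $\delta(x^0)\ne0$ and some real jet at $x^0$ satisfies the prolonged equations and the inequations.

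\bigskip
\noindent{\bf Generic Decoupling Procedure}
\par\vspace{-2mm}\noindent\rule{\textwidth}{0.5pt}

{\bf Input:} system (\ref{sys}). Set $\Omega_0=\emptyset$.

{\bf for} each list $r$ of positive integers with $\sum r_i\le n$ {\bf do}

\hspace*{0.2in}--Decompose $\mathcal S_r$ into simple systems.

\hspace*{0.2in}--Compute their admissible points by real quantifier elimination and add them to $\Omega_0$.

{\bf end for}

{\bf return} $\Omega_0$.
\par\vspace{-2mm}\noindent\rule{\textwidth}{0.5pt}

\begin{thm}
\label{generic}
The semialgebraic set $\Omega_0$ is a dense subset of $\Omega$, and near each of its points the system is decoupled by an analytic feedback. Thus $\Omega\setminus\Omega_0$ lies in a computable algebraic hypersurface, and it is decidable whether $\Omega$ is empty.
\end{thm}

\begin{proof}
Near a jet that makes $x^0$ admissible, the implicit function theorem solves the simple system for its leaders, and the result is passive. Use the jet as initial data, with the higher parametric derivatives equal to zero. By (T2) there is an analytic solution near $x^0$, and it satisfies the inequations. By (T1), applied in the field of meromorphic germs, it solves $\mathcal S_r$. Hence $\Omega_0\subseteq\Omega$.

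Conversely, take a smooth solution of $\mathcal S_r$ on an open set $U$. There are countably many rational polynomials in $x$ and the derivatives of the solution. The boundary of the zero set of each is nowhere dense in $U$. By Baire's theorem, for a dense set of points $x^0$, each of these functions is either nonzero at $x^0$ or zero near $x^0$. Their germs at such a point form an integral domain containing $\Q[x]$. By (T1), applied in its field of fractions, the solution satisfies one of the simple systems. Its jet shows that $x^0$ is admissible. So $\Omega_0$ is dense in $\Omega$.

Finally, $\Omega\setminus\Omega_0$ lies in $\overline{\Omega_0}\setminus\Omega_0$, a computable semialgebraic set of dimension less than $n$.
\end{proof}

We now bound the cost of any such procedure from below. Consider unknown functions $\varphi(\xi)\in\R^k$, $\psi(\xi)\in\R^l$ of $\xi\in\R^q$, subject to
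\begin{equation}
\label{pde}
\pa\varphi/\pa\xi_i=R_i(\xi,\varphi,\psi)\quad(i=1,\dots,q),\qquad\varphi_1\ne0,
\end{equation}
where the $R_i$ are rational polynomials, affine in $(\varphi,\psi)$. Associate with (\ref{pde}) the control system
\begin{equation}
\label{plant2}
\begin{array}{l}
\ddot\xi=u^1,\qquad\dot z=u^2,\qquad\ddot\zeta=u^3,\qquad\eta^{(4)}=u^4,\\[3pt]
\dot\theta=\omega+\sum_i\dot\xi_i\,R_i(\xi,\theta-u^2,\vartheta-u^3),\qquad\ddot\omega=u^5,\qquad\ddot\vartheta=u^6,\\[3pt]
\dot\lambda=(\theta_1-u^2_1)\,\tau,\qquad\dot\tau=u^7 .
\end{array}
\end{equation}
Here $z,\theta,\omega\in\R^k$ and $\zeta,\vartheta\in\R^l$, the variables $\eta,\lambda,\tau$ are scalar, and $u^1,\dots,u^7$ are blocks of inputs. The outputs are $\xi$, $\lambda$, $z$, $\zeta$ and $\eta+\sum z_j+\sum\zeta_j$. The order is $n=2(q+1)+4(k+l+1)$.

\begin{lem}
\label{univ}
Morgan's problem for (\ref{plant2}) is solvable at a state with $\xi=\xi^0$ if and only if (\ref{pde}) has a smooth solution near $\xi^0$.
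\end{lem}

\begin{proof}
Given a solution, set $u^2=\theta-\varphi(\xi)$ and $u^3=\vartheta-\psi(\xi)$. Then $\ddot z=\omega$, $\ddot\zeta=\vartheta-\psi(\xi)$ and $\dot\lambda=\varphi_1(\xi)\tau$. The outputs $\xi,\lambda$ have relative degree two and the others have relative degree four. With respect to $u^1,u^7,u^5,u^6,u^4$, the decoupling matrix is triangular with determinant $\varphi_1$.

Conversely, take a decoupling feedback, normalised as in (F1). Since $\eta$ is a signed sum of the last $k+l+1$ outputs, (F3) gives $r_i\ge4$ for these outputs. So $u^2=\dot z$ and $u^3=\ddot\zeta$ are functions of the state, and $r_i\ge2$ for $\xi$ and $\lambda$. These lower bounds add up to $n$. By (F2) they are equalities, and the functions $y_i^{(j)}$, $j<r_i$, are local coordinates.

In these coordinates, a function whose time derivative does not involve $v$ is independent of every $y_i^{(r_i-1)}$, and in particular of $\dot\xi$. This applies to $\theta,\omega,\vartheta$, and to $\varphi=\theta-\dot z$ and $\psi=\vartheta-\ddot\zeta$. Comparing the coefficients of $\dot\xi_i$ in the equation for $\dot\theta$ gives
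\[
\pa\varphi/\pa\xi_i=\pa\theta/\pa\xi_i=R_i(\xi,\varphi,\psi).
\]
The row of $\Delta$ belonging to $\lambda$ has the factor $\varphi_1$, so $\varphi_1\ne0$. Freezing all coordinates other than $\xi$ gives a solution of (\ref{pde}).
\end{proof}

Any linear system of partial differential equations with polynomial coefficients and right hand sides, in which one unknown is required to be nonzero, can be put in the form (\ref{pde}). As components of $\varphi$, take the unknowns and, for each derivative that occurs, a chain of derivatives leading to it. Equate each first derivative of these components to the corresponding component of $\varphi$ if there is one, and to a new component of $\psi$ otherwise. The original equations become affine constraints $C(\xi,\varphi)=0$. Add two independent variables $t_1,t_2$, on which these components are required not to depend. For each constraint add a component $\chi$ with
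\[
\pa\chi/\pa\xi_i=0,\qquad\pa\chi/\pa t_1=0,\qquad\pa\chi/\pa t_2=t_1C(\xi,\varphi).
\]
Cross differentiation gives $C=0$, and if $C=0$ then $\chi=0$ is a solution. The conversion takes polynomial time when orders of derivatives are written in unary.

\begin{thm}
\label{hard}
For systems (\ref{sys}) with unrestricted $n,\ell,m$, deciding whether $\Omega\neq\emptyset$ is EXPSPACE-hard. Neither the set of systems with $0\in\Omega$ nor its complement is recursively enumerable.
\end{thm}

\begin{proof}
Deciding whether a polynomial $p_0$ belongs to the ideal $I=(p_1,\dots,p_e)$ of $\Q[s_1,\dots,s_q]$ is EXPSPACE-hard, with exponents in unary \cite{MM}. Consider
\[
p_j(\pa/\pa\xi)U=0\quad(1\le j\le e),\qquad V=p_0(\pa/\pa\xi)U,\qquad V\ne0 .
\]
If $p_0\in I$, there is no smooth solution on any open set. If $p_0\notin I$, Krull's intersection theorem gives a maximal ideal $\mathfrak m$ of $\C[s]$ and an integer $j$ with $p_0\notin I\C[s]+\mathfrak m^j$. Choose a linear functional $\Lambda$ that vanishes on this ideal but not on $p_0$. It is a combination of derivatives at one point, so $U(\xi)=\Lambda(e^{s\cdot\xi})$ is defined. This function solves the equations, with $V(0)=\Lambda(p_0)\neq0$. Its real or imaginary part is a real solution near $0$. By Lemma \ref{univ}, the associated system has $\Omega\ne\emptyset$ exactly when $p_0\notin I$. Since EXPSPACE is closed under complements, the first claim follows.

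For an integer polynomial $P$ in $q$ variables, consider the equation of Denef and Lipshitz \cite{DL84},
\begin{equation}
\label{DLeq}
\prod_i(1-\xi_i)\cdot P\Big(\xi_1\frac{\pa}{\pa\xi_1},\dots,\xi_q\frac{\pa}{\pa\xi_q}\Big)U=1 .
\end{equation}
The Taylor coefficients of a smooth solution at $0$ satisfy $P(a)U_a=1$ for all $a\in\N^q$. If $P$ has no zero in $\N^q$, the series $\sum_a\xi^a/P(a)$ converges near $0$ and is a solution. Add an unknown constrained to equal $1$ and apply Lemma \ref{univ}. The resulting system has $0\in\Omega$ exactly when $P$ has no zero in $\N^q$. By (\ref{dprm}), this property is not recursively enumerable. By Theorem \ref{main}, neither is the property $0\notin\Omega$.
\end{proof}

\section{Conclusions}

The rows that a singular feedback appends to a linear system satisfy algebraic equations. For a quadratic system, a single appended row can be subject to an arbitrary algebraic differential equation with integer coefficients. As a result, no effective criterion characterises solvability of Morgan's problem at a prescribed equilibrium, already for three inputs and two outputs. For polynomial systems with rational coefficients, a finite search over the relative degrees still decides local solvability outside a hypersurface. Deciding solvability on some open set is EXPSPACE-hard when the dimensions are unrestricted. Its complexity for fixed numbers of inputs and outputs is not determined here.

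\begin{thebibliography}{99}

\bibitem{Aeyels} D. Aeyels. Generic observability of differentiable systems. {\it SIAM J. Control Optim.}, 19:595--603, 1981.

\bibitem{BGLR} T. B\"achler, V. Gerdt, M. Lange-Hegermann and D. Robertz. Algorithmic Thomas decomposition of algebraic and differential systems. {\it J. Symbolic Comput.}, 47:1233--1266, 2012.

\bibitem{DL84} J. Denef and L. Lipshitz. Power series solutions of algebraic differential equations. {\it Math. Ann.}, 267:213--238, 1984.

\bibitem{DL89} J. Denef and L. Lipshitz. Decision problems for differential equations. {\it J. Symbolic Logic}, 54:941--950, 1989.

\bibitem{DLM} J. Descusse, J. F. Lafay and M. Malabre. Solution of the static-state feedback decoupling problem for linear systems with two outputs. {\it IEEE Trans. Automat. Control}, 30:914--918, 1985.

\bibitem{DM} J. Descusse and C. H. Moog. Dynamic decoupling for right-invertible nonlinear systems. {\it Systems Control Lett.}, 8:345--349, 1987.

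\bibitem{FW} P. L. Falb and W. A. Wolovich. Decoupling in the design and synthesis of multivariable control systems. {\it IEEE Trans. Automat. Control}, 12:651--659, 1967.

\bibitem{GM} A. Glumineau and C. H. Moog. Nonlinear Morgan's problem: case of $(p+1)$ inputs and $p$ outputs. {\it IEEE Trans. Automat. Control}, 37:1067--1072, 1992.

\bibitem{Isidori} A. Isidori. {\it Nonlinear Control Systems}. Third edition, Springer, 1995.

\bibitem{Kap} I. Kaplansky. {\it An Introduction to Differential Algebra}. Hermann, 1957.

\bibitem{Korda} M. Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.

\bibitem{Kucera} V. Ku\v cera. Diagonal decoupling of linear systems by static-state feedback. {\it IEEE Trans. Automat. Control}, 62:6250--6265, 2017.

\bibitem{LR} M. Lange-Hegermann and D. Robertz. Thomas decomposition and nonlinear control systems. arXiv:2001.08424, 2020.

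\bibitem{Mat} Yu. V. Matiyasevich. {\it Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{MM} E. W. Mayr and A. R. Meyer. The complexity of the word problems for commutative semigroups and polynomial ideals. {\it Adv. Math.}, 46:305--329, 1982.

\bibitem{NS} H. Nijmeijer and J. M. Schumacher. The regular local noninteracting control problem for nonlinear control systems. {\it SIAM J. Control Optim.}, 24(6), 1986.

\bibitem{Robertz} D. Robertz. {\it Formal Algorithmic Elimination for PDEs}. Lecture Notes in Mathematics 2121, Springer, 2014.

\bibitem{Notes} Some notes about nonlinear Morgan's problem. {\it Acta Automatica Sinica}, \url{https://aas.net.cn/article/id/16893}.

\bibitem{Vaf} D. Vafiadis. A matrix pencil approach to the Morgan's problem. arXiv:2401.07157, 2024.

\end{thebibliography}

\end{document}
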